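\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\intercal}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\bf A short derivation of the null distribution of the supLM test for threshold regulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Threshold regulation in noisy data can be tested by opposing a driftless, invertible IMA(1,1) model to a threshold ARMA(1,1) model. Chan, Giannerini, Goracci and Tong derived the limiting null distribution of the supremum Lagrange multiplier statistic for independent and identically distributed innovations, under two tightness conditions which they verified in the Gaussian case. We give a short proof of their theorem. Once the innovations are embedded in a Brownian motion, one mean-square estimate controls the score, the information matrix and the effect of estimation. A brief further argument replaces both conditions by a finite fourth moment, which the first of them already implies. For a deterministic search range on the $n^{1/2}$ scale, the limit turns out to be infinite with positive probability, so the convergence takes place in $[0,\infty]$. For a range delimited by interior sample quantiles, the limit is finite.
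\end{abstract}

\noindent{\it Keywords:} Lagrange multiplier test; Unit root; Threshold autoregressive moving-average model; Skorokhod embedding; Local time.

\section{Introduction}\label{sec:intro}

A regulated series wanders freely until it passes some level, and is then pulled back. Tests for this behaviour usually oppose a unit-root process to a threshold autoregression \citep{Can01,Bec08,Seo08,Par16}. Noise in the observations adds a moving-average term. For this reason \citet{CGGT} test an integrated moving-average model, IMA(1,1), against a threshold autoregressive moving-average model, TARMA(1,1). Their main result, Theorem~1, gives the limiting null distribution of a supremum Lagrange multiplier (supLM) statistic. We refer throughout to the arXiv version of their paper.

The difficulty lies in the uniformity with respect to the threshold, since the score is a sum of innovations multiplied by filtered indicators of an integrated process. Related sums without the filter appear in the works above and in \citet{PW05}, \citet{Esc07} and \citet{Wan18}. The filtered sum was studied under stationarity by \citet{Lin05}. Recently, \citet{Che26} considered a sup-Wald test with an integrated threshold variable, which in their baseline model is independent of the errors.

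The only proof we know for the IMA(1,1) null is that of \citet{CGGT}. They obtain tightness from two high-level conditions and a moment maximal inequality of \citet{Bil68}. They identify the finite-dimensional limits by truncating the filter, smoothing the indicator and applying a theorem of \citet{Kur96}, and they adapt these approximations to the entries of the information matrix. Their Theorem~2 verifies the two conditions for Gaussian innovations. It uses Rosenthal's inequality, bounds on bivariate densities, a strong approximation of occupation times and the law of the iterated logarithm for local time.

We use instead a single estimate, Lemma~\ref{lem:main}. After a Skorokhod embedding, a filtered indicator of the data is close to the indicator of the Brownian path except when the path is near the threshold, and the path spends little time there. The error in the score is therefore an It\^o integral with polynomially small quadratic variation, and a union bound controls it on a grid of mesh $1/n$. No separate proof of tightness or of finite-dimensional convergence is needed. The same lemma, with other filter weights, gives the information matrix and removes the effect of estimating the moving-average coefficient.

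We also obtain two complements. First, a finite fourth moment can replace both high-level conditions, so that even discrete innovations are covered. Second, the limiting information matrix is singular at thresholds outside the range of the Brownian path. The original proof does not discuss this case, and we settle it.

The tools are classical. Turning a sum into an It\^o integral by embedding is a familiar device in nonlinear unit-root theory \citep{PP01}. For approximations of Brownian local time by random walks, which are closely related to the unfiltered case, see \citet{Per82} and \citet{Bas93}. To remove the second condition we use a discrete form of the bridge decomposition in an initially enlarged filtration \citep{Jeu80}.

Sections~\ref{sec:TARMA} and~\ref{sec:LM} recall the model and the test. Section~\ref{sec:null} states the results and Section~\ref{sec:conc} concludes. The proofs are given in full in the Supplementary Material that follows.

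\section{Threshold autoregressive moving-average model}\label{sec:TARMA}

The observations $X_0,\ldots,X_n$ are modelled by
\[
X_t=\phi_0+X_{t-1}+(\phi_{1,0}+\phi_{1,1}X_{t-1})I(X_{t-1}\le r)+\eps_t-\theta\eps_{t-1},\qquad t\ge1.
\]
The innovations $\eps_1,\eps_2,\ldots$ are independent and identically distributed (iid), with mean zero and variance $\sigma^2\in(0,\infty)$, and are independent of $(X_0,\eps_0)$. The null hypothesis is
\begin{equation}\label{H0}
H_0:\quad X_t=X_{t-1}+\eps_t-\theta\eps_{t-1},\qquad|\theta|<1.
\end{equation}
The intercept $\phi_0$ is estimated, although its true value under $H_0$ is zero.

\section{Lagrange multiplier test for threshold regulation}\label{sec:LM}

We reserve $\theta$ and $\sigma^2$ for the true values, and write the generic parameter $\bpsi$ in two blocks, $\bpsi_1=(\phi_0,\vartheta,\nu)^\T$ and $\bpsi_2=(\phi_{1,0},\phi_{1,1})^\T$. For fixed $r$, the Gaussian log-likelihood is
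\[
\ell=-\frac n2\log(2\pi\nu)-\frac1{2\nu}\sum_{t=1}^ne_t^2,
\]
where $e_0=0$ and
\begin{equation}\label{rec}
e_t=X_t-X_{t-1}-\phi_0-(\phi_{1,0}+\phi_{1,1}X_{t-1})I(X_{t-1}\le r)+\vartheta e_{t-1}.
\end{equation}
The null fit has $\bpsi_2=0$ and $\bpsi_1=(\hat\phi_0,\hat\theta,\hat\sigma^2)^\T$, the usual estimator for the MA(1) series $X_t-X_{t-1}$, which solves $\partial\ell/\partial\bpsi_1=0$. Let $\hat\eps_t$, $\partial\hat\ell/\partial\bpsi_2$ and $\hat I$ be the values of $e_t$, $\partial\ell/\partial\bpsi_2$ and $-\partial^2\ell/\partial\bpsi\,\partial\bpsi^\T$ at this fit. With $\hat I$ partitioned like $\bpsi$, put
\[
T_n(r)=\frac{\partial\hat\ell}{\partial\bpsi_2^\T}
\left(\hat I_{2,2}-\hat I_{2,1}\hat I_{1,1}^{-1}\hat I_{1,2}\right)^{-1}
\frac{\partial\hat\ell}{\partial\bpsi_2}.
\]
Here and below, a quadratic form is set to zero if an inverse in it does not exist. For fixed numbers $r_L<r_U$, the supLM statistic is
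\[
T_n=\sup_{r_L\le\tau\le r_U}T_n(c_n\tau),\qquad c_n=n^{1/2}(1-\theta)\sigma.
\]

\section{The null distribution}\label{sec:null}

Let $W$ be a standard Brownian motion, let $z(x,\tau)=(1,\,I(x\le\tau),\,xI(x\le\tau))^\T$, and define
\[
H(\tau)=\int_0^1z(W_s,\tau)\,dW_s,\qquad
\Lambda(\tau)=\int_0^1z(W_s,\tau)z(W_s,\tau)^\T ds.
\]
The function $G(\tau)=\int_0^1I(W_s\le\tau)\,ds$ has a continuous derivative, the local time. By the formulas of Tanaka and It\^o, the second and third coordinates of $H(\tau)$ are
\begin{equation}\label{tanaka}
J(\tau)=\tau_+-(\tau-W_1)_++\tfrac12G'(\tau)
\quad\text{and}\quad
\tau J(\tau)-\tfrac12\{\tau_+^2-(\tau-W_1)_+^2+G(\tau)\}.
\end{equation}
We always use this version of $H$, which is continuous in $\tau$. Partition $H$ and $\Lambda$ into blocks of sizes $1$ and $2$, and set
\[
g=H_2-\Lambda_{2,1}H_1,\qquad \Sigma=\Lambda_{2,2}-\Lambda_{2,1}\Lambda_{1,2},\qquad
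Q(\tau)=g(\tau)^\T\Sigma(\tau)^{-1}g(\tau).
\]
Note that $\Sigma^{-1}=(\Lambda^{-1})_{2,2}$. Finally, let $Y_t=X_t/c_n$, $\xi_t=\eps_t/(\sigma n^{1/2})$ and
\[
\mathcal T_n(\tau)=\sum_{t=2}^n\xi_t\sum_{j=0}^{t-2}\theta^jI(r_L<Y_{t-1-j}\le\tau).
\]
The following is Theorem~1 of \citet{CGGT}.

\begin{theorem}\label{thm1}
Let $H_0$ hold with iid innovations of mean zero and finite positive variance. Assume that there are constants $C,K$ and a slowly varying function $L$ such that, uniformly for $r_L\le\tau_1<\tau_2\le r_U$,
\begin{align}
E|\mathcal T_n(\tau_2)-\mathcal T_n(\tau_1)|^4&\le C\left(|\tau_2-\tau_1|^{3/2}+|\tau_2-\tau_1|/n\right),\label{c1}\\
|\mathcal T_n(\tau_2)-\mathcal T_n(\tau_1)|&\le KL(n)(n\log\log n)^{1/2}|\tau_2-\tau_1|+o_p(1).\label{c2}
\end{align}
Then $T_n$ converges in distribution to the $[0,\infty]$-valued random variable
\[
F(W;r_L,r_U)=\sup_{r_L\le\tau\le r_U}Q(\tau),
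\]
whose law depends only on $r_L$ and $r_U$.
\end{theorem}

\begin{remark}
The original statement mentions neither singular matrices nor the value $\infty$, but both occur. The matrix $\Sigma(\tau)$ is invertible exactly when $\tau$ lies strictly between the minimum and the maximum of $W$ on $[0,1]$, and Lemma~\ref{lem:edge} shows that $Q$ is unbounded near both extremes. For any $r_L<r_U$, one of the extremes falls in $(r_L,r_U)$ with positive probability, so $P(F=\infty)>0$. The theorem also holds if Moore--Penrose inverses replace our convention; see the end of Step~4. A similar rank deficiency is discussed by \citet{Duf25}.
\end{remark}

Condition (\ref{c1}) implies $E\eps_1^4<\infty$, and we use it for nothing else. The next result shows that this moment suffices. In particular, it covers Gaussian innovations.

\begin{theorem}\label{thm2}
Theorem~\ref{thm1} remains true if (\ref{c1}) and (\ref{c2}) are replaced by $E\eps_1^4<\infty$. Under the same assumptions, the supremum of $T_n(r)$ between the sample quantiles of fixed orders $0<p_1<p_2<1$ converges in distribution to $F(W;G^{-1}(p_1),G^{-1}(p_2))$, which is almost surely finite.
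\end{theorem}

\section{Conclusion}\label{sec:conc}

The null distribution of the supLM statistic follows from one approximation of the filtered regressors by functions of a Brownian path. The result holds for all iid innovations with mean zero, positive variance and a finite fourth moment. Trimming by sample quantiles, which \citet{CGGT} use for their critical values, keeps the search away from the extremes of the path and gives a finite limit. We have not considered dependent innovations or local alternatives.

\appendix
\section*{Supplementary Material}
\section{Proofs}

We take $\sigma=1$, since dividing the data by $\sigma$ leaves $T_n$ and $\mathcal T_n$ unchanged. The symbols $O_p$ and $o_p$ are uniform in all free indices, and $\tau$ ranges over $[r_L,r_U]$ unless stated otherwise. We use four textbook facts.

\begin{itemize}
\item[(F1)] \emph{The MA(1) fit.} Under $H_0$, $\hat\phi_0$ and $\hat\theta-\theta$ are $O_p(n^{-1/2})$, and $\hat\sigma^2=1+o_p(1)$. The $(\vartheta,\nu)$ block of $\hat I/n$, which does not involve $r$, tends in probability to $\mathrm{diag}\{(1-\theta^2)^{-1},1/2\}$. See \citet[Chapter~8]{Bro91} and \citet[Chapter~8]{Ful96}.

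\item[(F2)] \emph{Skorokhod embedding.} If $\xi$ has mean zero and finite variance, there are stopping times $0=s_0\le s_1\le\cdots$ of $W$ such that the $W_{s_t}-W_{s_{t-1}}$ are iid copies of $\xi$, and the $s_t-s_{t-1}$ are iid with mean $E\xi^2$ and second moment at most $4E\xi^4$ \citep[Theorem~37.7]{Bil95}.

\item[(F3)] \emph{Brownian paths.} Almost surely, $W$ is H\"older continuous of order $1/3$ on $[0,2]$, and its local time at time $2$ is bounded \citep[Chapters~I and~VI]{Rev99}. Thus, for a finite random variable $C_W$,
\[
\int_0^2I(|W_s-\tau|\le\delta)\,ds\le C_W\delta\qquad\text{for all }\tau\in\mathbb R,\ \delta\ge0.
\]

\item[(F4)] \emph{Exponential inequality.} If $f$ is predictable and $\int_0^\infty f^2ds<\infty$ almost surely, then for $x,y>0$ \citep[Chapter~IV, \S3]{Rev99}
\[
P\left(\left|\int_0^\infty f\,dW\right|\ge x,\ \int_0^\infty f^2ds\le y\right)\le2e^{-x^2/(2y)}.
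\]
\end{itemize}

\subsection{Proof of Theorem~\ref{thm1}}

Step~1 constructs the data from $W$ and proves the basic estimate. Steps~2 and~3 deduce that
\begin{equation}\label{goal}
T_n(c_n\tau)=g_n(\tau)^\T\Sigma_n(\tau)^{-1}g_n(\tau),\qquad
g_n=g+o_p(1),\qquad\Sigma_n=\Sigma+o_p(1).
\end{equation}
Step~4 concludes that $T_n\to F$ in probability for this construction.

\subsubsection{Step 1: The embedding and the basic estimate}

We first check that $E\eps_1^4<\infty$. Write $\mathcal T_n(r_U)-\mathcal T_n(r_L)=U+\xi_nV$, where
$V=\sum_{j=0}^{n-2}\theta^jI(r_L<Y_{n-1-j}\le r_U)$ and $(U,V)$ is independent of $\xi_n$. The variable $Y_{n-1}$ is asymptotically standard normal, and $Y_{n-1-j}-Y_{n-1}\to0$ in probability for each fixed $j$. Hence $V$ converges in law to $(1-\theta)^{-1}I(r_L<W_1\le r_U)$, and $P(V\ne0)>0$ for large $n$. By (\ref{c1}) and Fubini's theorem, $E(u+v\xi_n)^4<\infty$ for some $u$ and some $v\ne0$, as required.

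Take $W$ independent of $(X_0,\eps_0)$, and include this pair in the filtration at time zero. For each $n$, use (F2) to realize $\xi_t=W_{s_t}-W_{s_{t-1}}$, $1\le t\le n$. The stopping times depend on $n$, but $W$ does not. Kolmogorov's inequality gives the first of the following relations. The second comes from summing (\ref{H0}), since $\max_{t\le n}|\eps_t|=O_p(n^{1/4})$:
\begin{equation}\label{clock}
s_t-\frac tn=O_p(n^{-1/2}),\qquad
Y_t-W_{s_t}=\frac{X_0+\theta\eps_t-\theta\eps_0}{c_n}=O_p(n^{-1/4}).
\end{equation}
Let $(u_t)$ denote either of the two clocks $(t/n)$ and $(s_t)$. By (\ref{clock}) and H\"older continuity, there is $\delta_n=O_p(n^{-1/6})$ such that
\begin{equation}\label{close}
|Y_{t-1-j}-W_s|\le\delta_n\qquad\text{for }1\le t\le n,\quad u_{t-1}<s\le u_t,\quad0\le j<\min(t,n^{1/2}).
\end{equation}

Fix $\rho\in(|\theta|,1)$. A sequence of weights $w=(w_j)_{j\ge0}$, which may be random and depend on $n$, is called \emph{admissible} if $\sup_j\rho^{-j}|w_j|=O_p(1)$. Put
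\[
Z_t^w(\tau)=\sum_{j=0}^{t-1}w_j\,z(Y_{t-1-j},\tau),\qquad\bar w=\sum_{j=0}^\infty w_j.
\]

\begin{lemma}\label{lem:main}
For admissible weights and for either clock,
\[
\sup_{\tau\in\mathbb R}\ \sum_{t=1}^n\int_{u_{t-1}}^{u_t}\left|Z_t^w(\tau)-\bar w\,z(W_s,\tau)\right|^2ds=O_p(n^{-1/6}).
\]
\end{lemma}

\begin{proof}
If $|y-x|\le\delta$, then $|z(y,\tau)-z(x,\tau)|\le\delta+(1+|x|)I(|x-\tau|\le\delta)$. Apply this with (\ref{close}) to the lags $j<\min(t,n^{1/2})$, and bound the remaining lags by a geometric series. Since $Y_t$ and $W_s$ are $O_p(1)$, the integrand is at most
\[
O_p(1)\left\{\delta_n^2+I(|W_s-\tau|\le\delta_n)+\rho^{2\min(t,\sqrt n)}\right\}.
\]
With probability tending to one $u_n\le2$, and then by (F3) the first two terms in braces contribute at most $2\delta_n^2+C_W\delta_n$. The contribution of the third has mean $O(1/n)$, because $E(u_t-u_{t-1})=1/n$.
\end{proof}

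We write $Z$ and $\hat Z$ for $Z^w$ with the weights $(1-\theta)\theta^j$ and $(1-\hat\theta)\hat\theta^j$, respectively. Both are admissible, with $\bar w=1$ outside an event of vanishing probability.

\subsubsection{Step 2: The score at the true parameter}

We show that
\begin{equation}\label{score}
H_n(\tau):=\sum_{t=1}^n\xi_tZ_t(\tau)=H(\tau)+o_p(1).
\end{equation}
Since $Z_t(\tau)$ is known at time $s_{t-1}$, for each $\tau$ we have $H_n(\tau)-H(\tau)=\int_0^\infty f_\tau\,dW$, where
\[
f_\tau(s)=\sum_{t=1}^nZ_t(\tau)I(s_{t-1}<s\le s_t)-z(W_s,\tau)I(s\le1).
\]
By Lemma~\ref{lem:main} and $s_n-1=O_p(n^{-1/2})$, the event $\{\sup_\tau\int|f_\tau|^2ds\le n^{-1/7}\}$ has probability tending to one. Round $\tau$ down to $\pi(\tau)=r_L+\lfloor n(\tau-r_L)\rfloor/n$, which takes $O(n)$ values. By (F4), the probability that some coordinate of $H_n-H$ exceeds $x>0$ in absolute value at one of these points is at most
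\[
o(1)+O(n)\exp(-x^2n^{1/7}/2)\to0.
\]

As $H$ is continuous, it remains to show that $H_n(\tau)-H_n(\pi(\tau))=o_p(1)$. The first coordinate of $H_n$ does not depend on $\tau$. Call the second $J_n$. Its increments are those of $(1-\theta)\mathcal T_n$, apart from the terms involving $Y_0$, which total at most $2\sum_t|\theta|^{t-1}|\xi_t|=O_p(n^{-1/2})$. Since $0\le\tau-\pi(\tau)<1/n$, condition (\ref{c2}) gives
\begin{equation}\label{gap}
J_n(\tau)-J_n(\pi(\tau))=o_p(1).
\end{equation}
Every $Y_t$ in $(\pi(\tau),\tau]$ is within $1/n$ of $\tau$. So the increment of the third coordinate is $\tau$ times the left side of (\ref{gap}), plus $O(n^{-1}\sum_t|\xi_t|)=O_p(n^{-1/2})$. This proves (\ref{score}). Condition (\ref{c2}) is not used again.

\subsubsection{Step 3: Proof of (\ref{goal})}

Identify a sequence $(x_t)$ with the function on $(0,1]$ equal to $x_t$ on $((t-1)/n,t/n]$. Write $\langle x,y\rangle=\int_0^1xy^\T ds$, and let $\|\cdot\|$ be the $L^2$ norm. With $\zeta_\tau(s)=z(W_s,\tau)$, Lemma~\ref{lem:main} gives $\|Z^w(\tau)-\bar w\zeta_\tau\|=o_p(1)$. In particular,
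\begin{equation}\label{two}
\langle\hat Z,\hat Z\rangle=\Lambda+o_p(1),\qquad\|n^{1/2}(\hat Z-Z)\|=o_p(1).
\end{equation}
The second relation holds because the weights $n^{1/2}\{(1-\hat\theta)\hat\theta^j-(1-\theta)\theta^j\}$ sum to zero, and are admissible by (F1) and the mean value theorem.

\medskip\noindent\emph{Residuals.}
Let $(Av)_t=\sum_{j=0}^{t-1}\hat\theta^jv_{t-1-j}$. Solving (\ref{rec}) at the null fit gives
\begin{equation}\label{resid}
\hat\eps_t=\eps_t-\hat\phi_0(A1)_t+(\hat\theta-\theta)(A\eps)_t-\hat\theta^t\eps_0.
\end{equation}
Call $(v_0,\ldots,v_n)$ a \emph{noise} if $\sum_tv_t^2=O_p(n)$ and $\max_t|v_0+\cdots+v_t|=o_p(n)$. The innovations form a noise. The operator $A$ preserves both bounds, being a geometrically weighted sum of shifts. Hence $A\eps$ is a noise, and by (\ref{resid}) so are $\hat\eps$ and $A\hat\eps$. We claim that
\begin{equation}\label{orth}
\langle Z^w(\tau),v\rangle=o_p(1)\qquad\text{for every noise $v$ and all admissible $w$.}
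\end{equation}
By Lemma~\ref{lem:main} it suffices to consider $\langle\zeta_\tau,v\rangle$. If $\Pi_k$ averages a function over each of $k$ equal subintervals, then
\[
|\langle\zeta_\tau,v\rangle|\le\|\zeta_\tau-\Pi_k\zeta_\tau\|\,\|v\|+\|\zeta_\tau\|\,\|\Pi_kv\|.
\]
For fixed $k$, $\|\Pi_kv\|\to0$ in probability. By (F3), $\tau\mapsto\zeta_\tau$ is continuous into $L^2$, so its range is compact and $\sup_\tau\|\zeta_\tau-\Pi_k\zeta_\tau\|\to0$ almost surely as $k\to\infty$. This proves (\ref{orth}).

\medskip\noindent\emph{Information.}
Rescaling the parameters does not change $T_n(r)$. Treating the scale factors as constants, we use $n^{1/2}\vartheta$, $n^{1/2}\nu$ and
\[
\beta=\frac{n^{1/2}}{\hat\sigma(1-\hat\theta)}\,(\phi_0,\phi_{1,0},c_n\phi_{1,1})^\T.
\]
By (\ref{rec}), $e_t$ is affine in $\beta$. At the null fit, with $r=c_n\tau$,
\[
\frac{\partial e_t}{\partial\beta}=-\frac{\hat\sigma}{n^{1/2}}\hat Z_t,\qquad
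\frac{\partial e_t}{\partial\vartheta}=(A\hat\eps)_t,\qquad
\frac{\partial^2e_t}{\partial\beta\,\partial\vartheta}=-\frac{\hat\sigma}{n^{1/2}}Z_t^{w'},
\]
where the weights $w'_j=(1-\hat\theta)j\hat\theta^{j-1}$ are admissible. So the information for $\beta$ is $\langle\hat Z,\hat Z\rangle$, and its cross terms with the other two parameters are
\[
-\hat\sigma^{-1}\{\langle\hat Z,A\hat\eps\rangle+\langle Z^{w'},\hat\eps\rangle\}
\qquad\text{and}\qquad
\hat\sigma^{-3}\langle\hat Z,\hat\eps\rangle.
\]
Each of these three inner products is $o_p(1)$ by (\ref{orth}), so it is immaterial whether they are kept in computing the statistic. By (\ref{two}) and (F1), the rescaled matrix $\hat I_{2,2}-\hat I_{2,1}\hat I_{1,1}^{-1}\hat I_{1,2}$ is $\Sigma_n=\Sigma+o_p(1)$.

\medskip\noindent\emph{Score.}
The score for $\beta$ is $\hat\sigma^{-1}n^{1/2}\langle\hat Z,\hat\eps\rangle$. Let $\iota=(1,0,0)^\T$ and $\gamma_n=n^{1/2}\hat\phi_0/(1-\hat\theta)=O_p(1)$. Since $(1-\hat\theta)(A1)_t=\hat Z_t^\T\iota$, identity (\ref{resid}) yields
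\begin{align*}
n^{1/2}\langle\hat Z,\hat\eps\rangle
&=H_n+\langle n^{1/2}(\hat Z-Z),\eps\rangle-\gamma_n\langle\hat Z,\hat Z\rangle\iota
+n^{1/2}(\hat\theta-\theta)\langle\hat Z,A\eps\rangle+O_p(n^{-1/2})\\
&=H-\gamma_n\Lambda\iota+o_p(1),
\end{align*}
by (\ref{score}), (\ref{two}) and (\ref{orth}). The first coordinate on the left vanishes, by the likelihood equation for $\phi_0$. Hence $\gamma_n=H_1+o_p(1)$, and the last two coordinates of the score are $g_n=H_2-\Lambda_{2,1}H_1+o_p(1)$. This proves (\ref{goal}).

\subsubsection{Step 4: Passage to the supremum}

Let $m$ and $M$ be the minimum and the maximum of $W$ on $[0,1]$. For $m<\tau<M$, the coordinates of $\zeta_\tau$ are linearly independent in $L^2$, so $\Lambda(\tau)$ and $\Sigma(\tau)$ are positive definite. For other $\tau$, the indicator $I(W_s\le\tau)$ is constant almost everywhere, and both matrices are singular.

\begin{lemma}\label{lem:edge}
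Almost surely, $Q(\tau)$ is unbounded as $\tau\downarrow m$ and as $\tau\uparrow M$.
\end{lemma}

\begin{proof}
Keeping only the first coordinate of $g$ gives $Q\ge(J-GW_1)^2/\{G(1-G)\}$ on $(m,M)$. This bound is invariant under $(W,\tau)\mapsto(-W,-\tau)$, so we consider only $m$. Since $m<\min(0,W_1)$, (\ref{tanaka}) gives $J=G'/2$ near $m$. If $Q$ were bounded there, so would be $(G^{1/2})'$, and then $G(m+h)=O(h^2)$ as $h\downarrow0$.

We show that this has probability zero. If $\kappa$ is the time of the minimum, the process $(1-\kappa)^{-1/2}(W_{\kappa+(1-\kappa)u}-m)$, $0\le u\le1$, is a Brownian meander \citep{Den84}. Its law is absolutely continuous with respect to that of $|B|$, where $B$ is a three-dimensional Brownian motion started at zero \citep{Imh84}. For fixed $\lambda>0$, the events $\{|B_u|\le1/k\text{ for all }u\le\lambda/k^2\}$, $k\ge1$, have the same positive probability. By Fatou's lemma and Blumenthal's zero--one law, infinitely many of them occur almost surely. As $\lambda$ is arbitrary, the time that $|B|$ spends below $h$ during $[0,1]$ is almost surely not $O(h^2)$. The same therefore holds for the meander, and so for $G(m+h)$.
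\end{proof}

Every subsequence has a further subsequence along which $\delta_n$ and the uniform errors in (\ref{goal}) tend to zero almost surely. We argue pathwise along it. Almost surely neither $m$ nor $M$ equals $r_L$ or $r_U$, which leaves three cases.

\begin{itemize}
\item[(a)] $[r_L,r_U]\subset(m,M)$. Then $\Sigma$ is continuous and positive definite on $[r_L,r_U]$. So $T_n(c_n\tau)\to Q(\tau)$ uniformly, and $T_n\to F$.

\item[(b)] $m$ or $M$ lies in $(r_L,r_U)$. By (\ref{goal}), $\liminf T_n\ge Q(\tau)$ for every $\tau\in(m,M)\cap[r_L,r_U]$. Lemma~\ref{lem:edge} gives $T_n\to\infty=F$.

\item[(c)] $[r_L,r_U]$ is disjoint from $[m,M]$. By (\ref{close}), for large $n$ the indicators $I(Y_{t-1}\le\tau)$ are all $0$ or all $1$. Then $\phi_{1,0}$ is absent from $\ell$, or enters only through $\phi_0+\phi_{1,0}$. So the first row and column of $\Sigma_n$ vanish, and $T_n=0=F$.
\end{itemize}

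Hence $T_n\to F$ in probability on the extended real line, which proves the theorem.\hfill$\square$

\medskip
With Moore--Penrose inverses only case (c) changes. Below $m$, both quadratic forms are still zero. Above $M$, each is the square of the second score coordinate divided by the $(2,2)$ entry of the matrix. That entry has a positive limit, so (\ref{goal}) again gives convergence.

\subsection{Proof of Theorem~\ref{thm2}}

For the first assertion we only have to derive (\ref{gap}) from $E\eps_1^4<\infty$. The step function $J_n$ is right-continuous and jumps only at $Y_0,\ldots,Y_{n-1}$. So the left side of (\ref{gap}) is at most $\max_{0\le k<n}|D_k|$ in absolute value, where
\[
D_k=J_n(Y_k)-J_n(\pi(Y_k))=\sum_{t=1}^na_t\xi_t
\]
and $a_t$, which depends on $k$, is the second coordinate of $Z_t(Y_k)-Z_t(\pi(Y_k))$. The $a_t$ are bounded by a constant. Since Lemma~\ref{lem:main} and (F3) hold for all real thresholds at once,
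\begin{equation}\label{small}
\sum_{t=1}^na_t^2=O_p(n^{5/6}),
\end{equation}
uniformly in $k$, as are all the estimates below.

To make $a_t$ predictable, we reveal $Y_k$ in advance. Let $\mathcal G_t$ be generated by $X_0,\eps_0,\xi_1,\ldots,\xi_t$, by $\xi_k$, and by the order statistics of $\xi_1,\ldots,\xi_{k-1}$. Then $Y_k$ is $\mathcal G_0$-measurable and $a_t$ is $\mathcal G_{t-1}$-measurable. Put $b_t=E(\xi_t\mid\mathcal G_{t-1})$ and $q_t=E(\xi_t^2\mid\mathcal G_{t-1})$. By exchangeability, for $t<k$,
\[
b_t=\frac{\xi_t+\cdots+\xi_{k-1}}{k-t}=\frac{W_{s_{k-1}}-W_{s_{t-1}}}{k-t},\qquad
q_t=\frac{\xi_t^2+\cdots+\xi_{k-1}^2}{k-t}.
\]
Also $(b_t,q_t)=(\xi_k,\xi_k^2)$ for $t=k$, and $(b_t,q_t)=(0,1/n)$ for $t>k$.

\medskip\noindent\emph{The drift $\sum_ta_tb_t$.}
For $1\le k-t\le n^{9/10}$, the numerator of $b_t$ is $O_p(n^{-1/30})$ by (\ref{clock}) and H\"older continuity. These terms contribute $O_p(n^{-1/30}\log n)$. For $k-t>n^{9/10}$ the numerator is $O_p(1)$, so by (\ref{small}) and the Cauchy--Schwarz inequality these terms contribute $O_p(n^{5/12-9/20})=O_p(n^{-1/30})$. The term $t=k$ is $O_p(n^{-1/4})$. Thus the drift is $o_p(1)$.

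\medskip\noindent\emph{The martingale part $N_k=\sum_ta_t(\xi_t-b_t)$.}
For square-integrable martingale differences $d_t$ and $x,y>0$, \citet[Theorem~2.1]{Ber08} show that
\[
P\left(\Big|\sum_td_t\Big|\ge x,\ R\le y\right)\le2e^{-x^2/(2y)},\qquad
R=\sum_t\{d_t^2+E(d_t^2\mid\mathcal G_{t-1})\}.
\]
For $d_t=a_t(\xi_t-b_t)$ we have $R\le\sum_ta_t^2(2\xi_t^2+3q_t)$, because $b_t^2\le q_t$. Hardy's inequality $\sum_i\{(x_1+\cdots+x_i)/i\}^2\le4\sum_ix_i^2$, applied to $\xi_{k-1}^2,\xi_{k-2}^2,\ldots,\xi_1^2$, gives
\[
\sum_tq_t^2\le4\sum_t\xi_t^4+1/n=O_p(1/n).
\]
By the Cauchy--Schwarz inequality, (\ref{small}) and the boundedness of $a_t$, it follows that $R=O_p(n^{5/12-1/2})=O_p(n^{-1/12})$. With probability tending to one, therefore, $R\le n^{-1/13}$ for all $k$ simultaneously, and
\[
P\Big(\max_k|N_k|\ge x\Big)\le o(1)+2n\exp(-x^2n^{1/13}/2)\to0.
\]
This proves (\ref{gap}) and the first assertion.

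For the second assertion, note that (\ref{goal}) now holds on every bounded interval. Along subsequences as in Step~4, $T_n(c_n\tau)\to Q(\tau)$ uniformly on compact subsets of $(m,M)$. By (\ref{close}) with $j=0$ and (F3), the empirical distribution function of the $Y_t$ converges uniformly to $G$, which is continuous and strictly increasing on $[m,M]$. Hence the two sample quantiles of the $Y_t$ converge to $G^{-1}(p_1)$ and $G^{-1}(p_2)$. Both points lie in $(m,M)$, where $Q$ is finite and continuous, and the result follows.\hfill$\square$

\end{document}
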